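# Ranking the Formulations of the Ordered Weighted Average Spanning Tree Problem on Random Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several mixed integer formulations of the Ordered Weighted Average Spanning Tree Problem have been compared by experiment on complete graphs with independent uniform costs. We determine the asymptotic outcome of this comparison for branch-and-bound with variable branching and no added cuts. Costs are continuous, and the number of objectives and the non-negative weights are arbitrary but fixed. With probability tending to one as the number $n$ of vertices grows, the formulations fall into three separate classes. If the spanning tree model has the integrality property, polynomially many nodes suffice. The Miller–Tucker–Zemlin model with a fixed root needs at least $\exp(n^{1/4}/\ln n)$ nodes and uses at most $\exp(n^{1/2+o(1)})$. The flow and cut-set models need $\exp(\Omega(n))$ nodes. The upper bounds are for best-bound search with priority on the sorting variables, and the lower bounds hold for every search strategy. We also find the limiting optimal value for every weight vector.

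**Keywords:** Multiobjective optimization, Ordered weighted average, Spanning trees, Branch-and-bound, Random graphs.

## 1 Introduction

The minimum cost Spanning Tree Problem (STP) has many integer programming formulations, and some have integral linear relaxations (Magnanti and Wolsey, 1995). When several cost functions are aggregated by an Ordered Weighted Average (OWA), the resulting problem, OWASTP, is NP-hard in general and none of these relaxations remains integral. It is then unclear whether the integrality property is still worth anything.

Galand and Spanjaard (2012) solved OWASTP with a flow model. Fernández et al. (2017) combined an OWA model of Fernández et al. (2014) with a catalogue of STP models and tested them on complete graphs with uniform random costs. The Miller–Tucker–Zemlin (MTZ) model, which lacks the integrality property, matched and sometimes beat the best model that has it. They found no overall winner. We prove that, asymptotically and for plain branch-and-bound (B&B), integrality is exactly what separates the polynomial formulations in their catalogue from the superpolynomial ones.

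The closest positive results concern random binary programs with a fixed number of constraints. Dyer and Frieze (1989) bounded their integrality gap, and Dey et al. (2023) deduced that best-bound B&B solves them with polynomially many nodes. Borst et al. (2023a,b) treated further distributions. Our polynomial bound follows their plan: repair the relaxed optimum with cheap exchanges, then charge nodes to solutions of small reduced cost. Their theorems do not cover spanning trees, where the number of constraints grows with $n$.

On the negative side, Frieze and Pegden (2017) and Frieze (2020) proved superpolynomial B&B lower bounds for random travelling salesman problems. Concerning optimal values, Frieze (1985) obtained the limit $\zeta(3)$ for one objective. Frieze and Tkocz (2021) treated one additional random budget by Lagrangian duality, which we also use.

Our contributions, for fixed weights and continuous uniform costs, are (1) a polynomial B&B bound for the formulations with the integrality property, including non-monotone weights; (2) stretched exponential lower and upper bounds for MTZ, the lower one caused by cycles formed just above the percolation threshold; (3) an exponential lower bound for the flow and cut-set formulations; and (4) the limiting value of OWASTP, with a bound on its integrality gap.

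Section 2 defines the problem and states the limit law. Section 3 describes the formulations and states their ranking. Section 4 contains the proofs, and Section 5 concludes.

## 2 Problem definition

Let $K_n=(V,E)$ be the complete graph. We identify edge sets with their incidence vectors. Let $\mathcal T$ be the set of spanning trees, and let $C$ be a $p\times|E|$ cost matrix with rows $C^i$ and columns $c_e$. Given weights $\omega\ge0$ with $\sum_j\omega_j=1$, put $\mathrm{OWA}(\xi)=\sum_j\omega_j\xi_{(j)}$, where $\xi_{(1)}\ge\dots\ge\xi_{(p)}$ are the sorted entries of $\xi$. The problem is

$$\text{OWASTP:}\qquad \mathrm{OPT}=\min_{x\in\mathcal T}\mathrm{OWA}(Cx).$$

Throughout, $p\ge1$ and $\omega$ are fixed, and the entries of $C$ are independent and uniform on $[0,1]$. "With high probability" (whp) means with probability tending to one as $n\to\infty$. Constants may depend on $p$ and $\omega$.

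Delete the leading zeros of $\omega$ and call the result $(\bar\omega_1,\dots,\bar\omega_q)$, so that $\bar\omega_1>0$. Define

$$f(\xi)=\sum_{j=1}^q\bar\omega_j\max_{k\ge j}\xi_k,\qquad 
\Lambda=\Big\{\lambda\in\mathbb R^q_+:\ \sum_k\lambda_k=1,\ \ \sum_{k\le j}\lambda_k\le\sum_{k\le j}\bar\omega_k\ \ \forall j\Big\}.$$

Let $\lambda^\circ_1\le\dots\le\lambda^\circ_q$ be the successive slopes of the greatest convex minorant of $j\mapsto\sum_{k\le j}\bar\omega_k$ on $\{0,\dots,q\}$. They are positive, and $\lambda^\circ\in\Lambda$.

**Property 1.**

(a) $\mathrm{OWA}(\xi)=\min_\sigma f(\xi_{\sigma(1)},\dots,\xi_{\sigma(q)})$, where $\sigma$ ranges over the injections of $\{1,\dots,q\}$ into $\{1,\dots,p\}$.

(b) $f(\xi)=\max_{\lambda\in\Lambda}\lambda\cdot\xi$.

(c) $f(1/\lambda^\circ_1,\dots,1/\lambda^\circ_q)=q$, and $\lambda^\circ$ is the unique maximizer of $\prod_j\lambda_j$ on $\Lambda$.

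*Proof.* (a) The maximum of any $h$ entries is at least the $h$-th smallest entry, and the sorted order gives equality for all $h$.

(b) The set $\Lambda$ consists of the vectors obtained by spreading each mass $\bar\omega_j$ over the positions $j,\dots,q$.

(c) The vector $(1/\lambda_j^\circ)_j$ is non-increasing, so its $f$-value is $\sum_j\bar\omega_j/\lambda^\circ_j$. This equals $q$, because $\bar\omega$ and $\lambda^\circ$ have the same sum on each maximal block of equal slopes. By (b), $\sum_j\lambda_j/\lambda_j^\circ\le q$ on $\Lambda$. Now apply the arithmetic–geometric mean inequality. □

**Theorem 1.** *In probability,*

$$\frac{\mathrm{OPT}}{n^{1-1/q}}\to\kappa_q\,(q!\,\lambda_1^\circ\cdots\lambda_q^\circ)^{1/q},\qquad\text{where}\quad \kappa_q=\frac1q\sum_{k\ge1}\frac{\Gamma(k-1+1/q)}{k!\;k^{1+1/q}}.$$

*Moreover, whp* $\ \mathrm{OPT}-\min_{x\in\operatorname{conv}\mathcal T}\mathrm{OWA}(Cx)=O(n^{-1-1/q}\ln^2n)$.

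Note that $\kappa_1=\zeta(3)$. All non-increasing weight vectors, including every $k$-centrum, have $q=p$ and $\lambda^\circ_j=1/p$, so they share one limit. The $k$-trimmed mean has $q=p-k$ and $\lambda_j^\circ=1/q$.

## 3 OWASTP formulations

We keep the names used by Fernández et al. (2017).

### 3.1 Formulations for STP

Every model has binary edge variables $x$ with $\sum_ex_e=n-1$. A root $r$ is fixed independently of the costs.

The subtour model $\mathcal T^{sub}$, the model $\mathcal T^{km}$ of Martin (1991) and the directed cut model $\mathcal T^{km2}$ have the **integrality property**. We use only that their other variables are continuous and that their relaxations project onto $\operatorname{conv}\mathcal T$.

The **MTZ** model $\mathcal T^{mtz}$ (Miller et al., 1960) has binary arc variables $y$ and continuous labels $l$:

$$\begin{aligned}
&\textstyle\sum_uy_{uv}=1\ \ (v\ne r),\qquad y_{uv}+y_{vu}=x_{uv},\\
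&l_v\ge l_u+1-n(1-y_{uv}),\qquad l_r=1,\qquad 2\le l_v\le n\ \ (v\ne r).
\end{aligned}\tag{1}$$

The **cut-set** model $\mathcal T^{cut}$ requires every cut to have $x$-value at least 1.

The **flow** model $\mathcal T^{flow}$ sends one unit from $r$ to every other vertex. In its tighter version, the capacity of $e$ is $(n-1)x_e$ if $e$ meets $r$ and $(n-2)x_e$ otherwise. By the max-flow min-cut theorem, every point of the cut-set relaxation extends to a point of the flow relaxation.

### 3.2 The formulation for OWA

Let $M\ge n-1$, and let $z$ be a binary $p\times p$ matrix with unit row and column sums. Each STP model is combined with

$$\min\ \sum_j\omega_j\theta_j\quad\text{s.t.}\quad C^ix\le\theta_j+M\Big(1-\sum_{k\ge j}z_{ik}\Big)\ \ \forall i,j,\qquad\theta_1\ge\dots\ge\theta_p\ge0.\tag{2}$$

We write $F^{sub}$, $F^{mtz}$ and so on for the combinations. Suppose that $z$ is integral and puts the objectives $\sigma(1),\dots,\sigma(q)$ in the last $q$ positions. Then the best value of (2) for a given, possibly fractional, $x$ is $f(C_\sigma x)$, where $C_\sigma$ consists of those rows.

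### 3.3 Comparison of formulations

A *B&B tree* is a binary tree in which each internal node branches on one binary variable, and the relaxation at each leaf is infeasible or has value at least OPT. No cutting planes are added.

A *standard run* always processes an open node of smallest bound and branches on a fractional binary variable. It chooses a $z$ variable whenever one is fractional. Its choices are otherwise arbitrary.

**Theorem 2.** *For fixed $p$ and $\omega$ there are constants $c,c'>0$ such that the following hold whp.*

(a) *Every standard run on $F^{sub}$, $F^{km}$ or $F^{km2}$ has at most $n^{c}$ nodes.*

(b) *Every B&B tree for $F^{mtz}$ has at least $\exp(n^{1/4}/\ln n)$ nodes. Every standard run on it has at most $\exp(n^{1/2+o(1)})$ nodes.*

(c) *Every B&B tree for $F^{cut}$ or $F^{flow}$ has at least $\exp(c'n)$ nodes.*

**Remark 1.** The proof also covers three variants from the experiments of Fernández et al. (2017).

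(a) Continuous uniform costs on $[1,100]$, with $M\ge100(n-1)$, change all outcomes by the same affine map.

(b) The ordering of $\theta$ and the equations $\sum_jz_{ij}=1$ may be dropped. An integral $z$ that repeats an objective in the last $q$ positions then has value at least $\bar\omega_1M$, which whp exceeds OPT.

(c) For non-increasing weights, (2) may be replaced by the model of Ogryczak and Tamir (2003), which has no $z$ variables. Take $f=\mathrm{OWA}$ and let $\Lambda$ be the convex hull of the permutations of $\omega$. Properties 1(b) and 1(c) remain true.

## 4 Probabilistic analysis

There are boundedly many injections $\sigma$, and all the matrices $C_\sigma$ have the same distribution. We therefore fix $\sigma$. Whatever holds whp for it holds whp for all of them at once.

From now on $C$ denotes the rescaled matrix $n^{1/q}C_\sigma$, and

$$\mathrm{opt}=\min_{x\in\mathcal T}f(Cx),\qquad \mathrm{lp}=\min_{x\in\operatorname{conv}\mathcal T}f(Cx).$$

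In these units $\mathrm{OPT}\le\mathrm{opt}$, with equality for some $\sigma$. The lower bounds are applied to that $\sigma$.

### 4.1 Two auxiliary lemmas

A set family *shatters* $J$ if every subset of $J$ is the intersection of $J$ with a member. We use two classical facts.

- A family shatters at least as many sets as it has members (Pajor, 1985).
- If $F,F'$ are bases of a matroid and $I\subseteq F\setminus F'$, then some $I'\subseteq F'\setminus F$ makes both $(F\setminus I)\cup I'$ and $(F'\setminus I')\cup I$ bases (Greene, 1973).

Call the *excess* of a member its weight minus the minimum weight in the family. An exchange preserves the sum of two excesses, so the second fact gives:

$$\text{if }F,F'\text{ have excesses }g,g',\text{ then the bases of excess}\le g+g'\text{ shatter }F\setminus F'.\tag{3}$$

We claim no novelty for the next two tools. The first is an isolation estimate in the spirit of Beier and Vöcking (2006). The second uses the volume argument of Lueker (1998); see also da Cunha et al. (2023).

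**Lemma 1.** *Let $N$ elements have independent weights with densities at most $\phi$, and fix a family of subsets. The members of excess at most $g$ shatter, in expectation, at most $(4\phi Ng)^k/(k!)^2$ sets of size $k$. The expected number of these members is at most $\exp(4\sqrt{\phi Ng})$.*

*Proof.* Fix $J$ of size $k$ and condition on the weights outside $J$. For $I\subseteq J$, let $\mu(I)$ be the least outside weight of a member that meets $J$ in $I$. If $J$ is shattered under the weights $t\in\mathbb R^J$, then all the numbers $\mu(I)+t(I)$ lie in an interval of length $g$.

Suppose $t$ and $t'$ both have this property. Comparing $I=\{e:t_e>t'_e\}$ with $J\setminus I$ gives $\|t-t'\|_1\le2g$. So these vectors occupy volume at most $(4g)^k/k!$. Multiplying by $\phi^k\binom Nk$ proves the first claim. Summing over $k$ and using Pajor's lemma proves the second. □

**Lemma 2.** *Given $d\ge1$ and $A,B>0$, there are $K,c>0$ with the following property for large $n$. If $k\ge K\ln n$ and $X_1,\dots,X_k$ are independent and uniform on $[-1,1]^d$, then with probability at least $1-n^{-A}$:*

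(a) *for each signed coordinate unit vector $u$, at least $ck$ of the $X_j$ satisfy $\|X_j-u/4\|_1\le1/8$;*

(b) *every point of $\ell_1$-norm at most $B\ln n$ is within $\ell_\infty$-distance $2/n$ of a subset sum of the $X_j$.*

*Proof.* By Chernoff's bound, (a) holds already for the second half of the vectors, and we may assume $ck\ge8B\ln n+1$.

Let $D=[-\frac12,\frac12]^d$. For a point outside $D$, subtracting a suitable vector from (a) lowers the $\ell_1$-norm by at least $1/8$. So the second half moves every target into $D$. It remains to cover $D$ with the first half.

Put $R_0=[-\frac1n,\frac1n]^d$ and $R_j=D\cap(R_{j-1}\cup(R_{j-1}+X_j))$. If $R_{j-1}$ has volume $\nu$, the next increase in volume has conditional mean $2^{-d}\nu(1-\nu)$. It is at most $\min(\nu,1-\nu)\le2\nu(1-\nu)$. So with conditional probability at least $2^{-d-2}$ it is at least $2^{-d-1}\nu(1-\nu)$. In that case the odds $\nu/(1-\nu)$ grow by a factor of at least $1+2^{-d-1}$.

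The odds start above $n^{-d}$ and never decrease. For large $K$, Chernoff's bound shows that the uncovered volume ends below $n^{-d}$ with the required probability. Every point of $D$ is then within $1/n$ of the final set, and hence within $2/n$ of a subset sum. □

### 4.2 The weighted-sum problem

Let $\mathcal W$ be the set of probability vectors $\lambda\ge\lambda^\circ/2$. In this subsection $\lambda\in\mathcal W$ is deterministic, and all estimates are uniform in $\lambda$. Put

$$a=a(\lambda)=\Big(q!\prod_j\lambda_j\Big)^{1/q},\qquad t_e=\lambda\cdot c_e/a.$$

We call $t_e$ the *weight* of $e$. For $t$ up to a constant times $n^{1/q}$ we have $\Pr(t_e\le t)=t^q/n$. So the graph $G_t$ of edges of weight at most $t$ is distributed as $G(n,t^q/n)$. Given $t_e=t$ in this range, $c_e$ is uniform on the simplex $\{c\ge0:\lambda\cdot c=at\}$. Its barycentre is $t\beta$, where $\beta_j=a/(q\lambda_j)$.

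Let $T$ be the minimum weight spanning tree. It contains a spanning tree of every component of every $G_t$. Set $A=5q$ and $L=((A+2)\ln n)^{1/q}$. We call an event *very likely* if it fails with probability $O(n^{-A})$.

**Lemma 3.** *For each constant $K$, the following are very likely.*

(a) *$G_L$ is connected.*

(b) *For every integer $j\in[12,L]$, fewer than $s_j=ne^{1-j^q/4}+\sqrt n$ vertices lie outside the largest component of $G_j$.*

(c) *At most $n^{O(1)}$ trees have excess at most $K\ln^2n/n$.*

(d) *Every tree of excess at most $n^{-2}$ has fewer than $A$ edges outside $T$, and all its edges weigh at most $L+2$.*

*Proof.* Part (a) is the standard connectivity estimate.

For (b), let $s_j\le s\le n/2$. The probability that some set of $s$ vertices has no leaving edge is at most $(en/s)^se^{-j^qs/2}\le e^{-3s}$. So very likely no union of components has its size in $[s_j,n/2]$. Since $s_j\le n/4$, the components with at most $n/2$ vertices then have fewer than $s_j$ vertices in total.

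For (c) and (d), call $j=\lfloor t_e\rfloor$ the *level* of $e$. Call $e$ *relevant* if its ends lie in different components of $G_{j-1}$. A tree with an irrelevant edge has excess at least 1. By (a), relevant edges weigh at most $L+2$.

Very likely, $O(n)$ edges have level at most 12. For $j\ge13$, condition on $G_{j-1}$. By (b), at most $ns_{j-1}$ pairs join different components, and each independently has level $j$ with probability $O(j^q/n)$. By Chernoff's bound, the number of relevant edges is very likely $O(n+\sum_{j\le L+1}j^qs_{j-1})=O(n)$.

Now condition on all levels. They determine the relevant edges, whose weights remain independent with densities at most $q$. Apply Lemma 1 to the trees made of relevant edges. With $g=K\ln^2n/n$, Markov's inequality gives (c). With $g=n^{-2}$, a set of size $A$ is shattered with probability $O(n^{-A})$, and (3) gives (d). □

Let $S$ be the vertex set of the largest component of $G_{12}$. A *fork* is a vertex $v\notin S$ whose lightest edge $e_v$ and second lightest edge $e'_v$ both go to $S$ and weigh at most 13. Its *width* is $t_{e'_v}-t_{e_v}$. Its *direction* is $X_v=\Pi(c_{e'_v}-c_{e_v})$, where

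$$\Pi\xi=(\xi_1-\xi_q,\dots,\xi_{q-1}-\xi_q).$$

When $q=1$, all statements about $\Pi$ are vacuous.

The tree $T$ contains $e_v$. The component of $T-S$ containing $v$, called the *branch* of $v$, is attached to the rest of $T$ only by $e_v$. Different forks have different branches. Hence *switching* any set of forks, that is, replacing each $e_v$ by $e'_v$, gives another spanning tree.

**Lemma 4.** *There is a constant $\rho>0$ such that, for $A\ln n\le k\le\sqrt n$, it is very likely that one can select $k$ forks of width $O(k/n)$. The selection uses auxiliary randomness, and the selected directions are independent and uniform on $[-\rho,\rho]^{q-1}$.*

*Proof.* Expose $G_{12}$ and the weights of all edges disjoint from $S$. Let $W$ be the set of isolated vertices of $G_{13}-S$. Very likely $|S|\ge3n/4$. Also $W$ contains the isolated vertices of $G_{13}$, so very likely $|W|=\Omega(n)$ by standard concentration.

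The edges between $W$ and $S$ are still independent, conditioned only on having weight above 12. So for $\delta\le1$, each $v\in W$ is independently a fork of width at most $\delta$ with probability $\Omega(\delta)$.

Given the two weights, $\Pi c_{e_v}$ and $\Pi c_{e_v'}$ are independent and uniform on simplices of bounded diameter. Both simplices contain a fixed cube around the origin. Thus $X_v$ has density bounded below on some fixed cube $[-\rho,\rho]^{q-1}$. Rejection sampling keeps the fork with constant probability and makes its direction uniform on that cube. Take $\delta$ to be a large constant times $k/n$ and apply Chernoff's bound. □

### 4.3 The optimal value and the gap

*Proof of Theorem 1.* Fix $\lambda\in\mathcal W$. We have $t(T)=\int_0^\infty(\operatorname{comp}(G_t)-1)\,dt$, where comp counts components. By Erdős and Rényi (1960), in probability

$$\operatorname{comp}(G_t)/n\to\sum_{k\ge1}\frac{k^{k-2}}{k!}\,t^{q(k-1)}e^{-kt^q}.$$

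Lemma 3(a,b) controls the tail of the integral. Integrating term by term gives $t(T)/n\to\kappa_q$.

Let $T^\circ$ be the minimum tree for $\lambda^\circ$. Given the weights, its cost vectors are independent, and whp they have size $O(L)$. Chebyshev's inequality gives $CT^\circ=t(T^\circ)\beta+o(n)$ whp. By Property 1(c), $f(\beta)=a$. Therefore

$$a\,t(T^\circ)\le\mathrm{lp}\le\mathrm{opt}\le f(CT^\circ)\le a\,t(T^\circ)+o(n).\tag{4}$$

This proves the limit.

We turn to the gap. By the minimax theorem, lp is the maximum over $\Lambda$ of the concave function $h(\lambda)=\min_{x\in\mathcal T}\lambda\cdot Cx$. Let $(x^*,\lambda^*)$ be a saddle point and put $\xi^*=Cx^*$.

We have shown that $h(\lambda)/n\to\kappa_qa(\lambda)$ in probability at each point of $\mathcal W$. By concavity the convergence is uniform near $\lambda^\circ$. Since $\lambda^\circ$ uniquely maximizes $a$ on $\Lambda$, concavity also gives $\lambda^*\to\lambda^\circ$ in probability.

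Fix an $n^{-5}$-net of $\mathcal W$ in the $\ell_1$-norm, with $O(n^{5(q-1)})$ points. Each very likely event holds whp at all net points simultaneously. **Until the end of Section 4.5, $\lambda$ is the net point nearest to $\lambda^*$**, and $a$, $t$, $T$ and $G_t$ refer to it.

If $x\ge0$ and $\sum_ex_e=n-1$, then $|(\lambda-\lambda^*)\cdot Cx|\le n^{-3}$. Also, for every $\xi$,

$$f(\xi)\le f(\xi^*)+\max_j(\xi-\xi^*)_j\le\lambda^*\cdot\xi^*+\lambda\cdot(\xi-\xi^*)+2\|\Pi(\xi-\xi^*)\|_\infty.$$

Hence every such $x$ satisfies

$$a\,t(x)-n^{-3}\ \le\ f(Cx)\ \le\ a\,t(x)+n^{-3}+2\|\Pi(Cx-\xi^*)\|_\infty.\tag{5}$$

The point $x^*$ is a convex combination of trees that are optimal for $\lambda^*$. These have excess $O(n^{-3})$ for $\lambda$. Together with Lemma 3(d), this gives

$$|a\,t(T)-\mathrm{lp}|\le n^{-3},\qquad\|\Pi(\xi^*-CT)\|_1=O(\ln n).\tag{6}$$

Apply Lemmas 4 and 2(b) with $k$ a large constant times $\ln n$. Lemma 2(b) covers all targets at once, so it covers $\Pi(\xi^*-CT)$. Switching the corresponding forks gives a tree $T'$ with $\|\Pi(CT'-\xi^*)\|_\infty=O(1/n)$ and $t(T')\le t(T)+O(k^2/n)$. By (5) and (6),

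$$\mathrm{opt}\le a\,t(T)+O(\ln^2n/n)=\mathrm{lp}+O(\ln^2n/n).\tag{7}$$

Undoing the scaling and minimizing over $\sigma$ completes the proof. □

### 4.4 Formulations with the integrality property

*Proof of Theorem 2(a).* We use the charging argument of Dey et al. (2023). A standard run branches only at nodes of value at most OPT. Indeed, at any time either the incumbent is optimal or some open node contains an optimal solution.

Consider a node that branches on a variable other than $z$. Its relaxed solution has an integral $z$, and $f(Cx)\le\mathrm{opt}$ for the corresponding $\sigma$. By (5) and (7), $t(x)\le t(T)+O(\ln^2n/n)$.

The point $x$ is a convex combination of trees, all of which satisfy the fixings of the node. One of them has excess $O(\ln^2n/n)$. Charge the node to this tree together with $z$.

Nodes with the same charge lie on one path from the root, and paths have length $O(n^2)$. By Lemma 3(c) there are $n^{O(1)}$ possible charges. Every other node lies at most $p^2+1$ levels below the root or below a charged node, which costs only a constant factor. □

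### 4.5 The Miller–Tucker–Zemlin formulation

The MTZ relaxation can omit an edge on the way from the root to the bulk of the graph, and close a cycle with a lighter edge instead. We show that very many cycles are available at almost the same cost, and that B&B must in effect exclude them one at a time.

**Lemma 5.** *Let $s=\lceil\sqrt{n\ln n}\rceil$. There are $b=\Theta(n^{1/4}\ln^{-3/4}n)$ and $\varepsilon=O(1/(b\ln n))$ such that the following is very likely for each deterministic $\lambda\in\mathcal W$. Some component $Q$ of $G_{1+\varepsilon}$ with at least $s$ vertices has a family $\mathcal U$ of at least $2^{b/2-1}$ connected spanning subgraphs such that:*

(a) *each $U\in\mathcal U$ has exactly one cycle, of length at most $n/2$, and these cycles are distinct;*

(b) *each $U$ differs from $T[Q]$ in at most $2b$ edges, and $t(U)\le t(T[Q])+1+b\varepsilon$.*

*Proof.* **Large components of $G_1$.** Put $\tau=\lfloor n/\sqrt s\rfloor$. Explore $G_1=G(n,1/n)$ one vertex per step, starting a new component whenever the current one is exhausted (see, e.g., Nachmias and Peres, 2010).

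Step $i$ tests at most $n-i$ unseen vertices. So the number of vertices discovered along edges in $\tau$ steps is dominated by a binomial variable of mean at most $\tau-\tau^2/(2n)$. Except with probability $\exp(-\Omega(\tau^3/n^2))$, this number is at most $\tau-\tau^2/(4n)$. Every other processed vertex started a component. Thus at least $\lfloor n/(5s)\rfloor$ components are completed within $\tau$ steps.

Consider a component started within $\tau$ steps. Until it reaches size $s$, its exploration dominates a branching process with offspring law $\mathrm{Bin}(n-\tau-s,1/n)$. By the hitting time formula, that process has total size $k$ with probability

$$\frac1k\Pr\big(\mathrm{Bin}(k(n-\tau-s),1/n)=k-1\big).$$

For $s\le k\le2s$, the value $k-1$ is within $O(\sqrt k)$ of the mean, so this probability is $\Omega(k^{-3/2})$. Given the past, the component therefore has at least $s$ vertices with probability $\Omega(s^{-1/2})$.

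Let $b=\lfloor c\,ns^{-3/2}\rfloor$ for a small constant $c$. By Chernoff's bound, with probability $1-e^{-\Omega(b)}$ there are $b$ components of size at least $s$ and of total size at most $\tau\le n/2$. Condition on $G_1$ and fix them.

**Many cycles.** Put $\varepsilon=Kn/(bs^2)$ for a large constant $K$. Let $H$ be the graph on these $b$ components in which two are adjacent if $G_{1+\varepsilon}$ has an edge between them. The edges of $H$ appear independently, each with probability at least $1-e^{-K/b}\ge K/(2b)$. Let $H'$ keep each edge of $H$ with probability $1/2$.

Except with probability $3^be^{-Kb/400}\le e^{-b}$, any two disjoint sets of $\lceil b/10\rceil$ vertices are joined in $H'$. Then $H'$ has a cycle longer than $b/2$, by the depth-first search argument of Ben-Eliezer et al. (2012). Indeed, the finished and the unvisited vertices are never adjacent. When these two sets have equal size, the stack is therefore a path on at least $b-2\lceil b/10\rceil$ vertices. An edge between its first and last $\lceil b/10\rceil$ vertices closes the cycle.

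By Markov's inequality, with probability at least $1-2e^{-b}$ the graph $H$ is such that $H'$ has a cycle longer than $b/2$ with conditional probability at least $1/2$. Each such cycle of $H$ survives with probability at most $2^{-b/2}$. So $H$ has at least $2^{b/2-1}$ of them. Any two intersect, so they all lie within one component $Q$ of $G_{1+\varepsilon}$.

**The subgraphs.** Take one of these cycles and represent each of its edges by an edge of $G_{1+\varepsilon}$. Add the representatives to the forest $T[Q]\cap G_1$. The result has exactly one cycle. That cycle lies in the $b$ chosen components and determines the cycle of $H$. Extend the result by edges of $T[Q]$ to a connected spanning subgraph $U$ of $Q$, creating no further cycle.

The set $U\setminus T$ consists of some number $j\le b$ of edges, each of weight at most $1+\varepsilon$. The set $T[Q]\setminus U$ consists of $j-1$ edges, each of weight above 1. This gives (b). □

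*Proof of the lower bound in Theorem 2(b).* **Cheap infeasible points.** Fix a small $\gamma>0$. Since $\lambda\to\lambda^\circ$, whp $G_{1+\gamma}$ is contained in the graph $G_{1+2\gamma}$ defined by $\lambda^\circ$. In the latter graph, comparison with a branching process shows that the component of $r$ has at least $s$ vertices with probability $O(\gamma)+o(1)$. Assume that it has fewer. Then $r\notin Q$, and the path of $T$ from $r$ to $Q$ has an edge $e_0$ of weight above $1+\gamma$.

For $U\in\mathcal U$, let $F_U$ be obtained from $T$ by deleting $e_0$ and replacing $T[Q]$ with $U$. It consists of a tree containing $r$ and one unicyclic component. By Lemma 5,

$$t(F_U)\le t(T)-\gamma+o(1).\tag{8}$$

Orient the tree away from $r$, the cycle cyclically, and all other edges away from the cycle. Every vertex except $r$ then has in-degree one. Only the arcs inside $Q$ depend on $U$.

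Use Lemma 4 to select $k=\lceil n^{1/3}\rceil$ forks satisfying Lemma 2(a), scaled by $\rho$. Their total width is $o(1)$. Discard the forks whose branches contain $r$ or meet $Q$. There are at most two, because $Q$ lies either in $S$ or in one component of $T-S$. For each remaining fork, $e_v$ points into $v$, and switching replaces it by $e'_v$ pointing into $v$.

Let $\mathcal F$ be the family of binary vectors $(x,y,z)$ given by all choices of $U$ and of switched forks, with one fixed $z$ corresponding to $\sigma$. These vectors are not trees, but each satisfies the fixings of exactly one leaf of any B&B tree. The variables affected by $U$ and by the individual forks form disjoint groups.

**Claim.** *If a leaf contains members of $\mathcal F$ with two different subgraphs $U_1,U_2$, then its fixings determine the state of at least $b$ forks.*

Suppose not. Average the oriented graphs $F_{U_1}$ and $F_{U_2}$, and put the determined forks in their prescribed states. Call the edge vector $x^0$. By (6) and Lemma 5(b),

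$$\|\Pi(\xi^*-Cx^0)\|_1=O(b+\ln n)=o(k).$$

By Lemma 2(a), for every $\eta\in\mathbb R^{q-1}$ there are $\Omega(k)$ undetermined forks with $\eta\cdot X_v\ge\rho\|\eta\|_\infty/8$. By separation, the set $\{\sum_v\alpha_vX_v:0\le\alpha_v\le1\}$, taken over the undetermined forks, contains an $\ell_1$-ball of radius $\Omega(k)$ around the origin.

We can therefore switch those forks fractionally to reach a point $(x,y)$ with $\Pi(Cx-\xi^*)=0$. It satisfies the fixings of the leaf and the equations on $x$ and $y$ in (1). By (5), (6) and (8),

$$f(Cx)\le\mathrm{lp}-a\gamma+o(1)<\mathrm{opt}.$$

It remains to find labels $l$. We use the cycle description of the MTZ constraints (Padberg and Sung, 1991). Give each arc $(u,v)$ on $V\setminus\{r\}$ the length $1-n(1-y_{uv})$. We check that no directed cycle has positive length.

This is clear for a cycle containing an arc with $y=0$. Any other cycle avoids the branches of the retained forks, because no arc with $y>0$ leaves such a branch. So its arcs have $y\in\{\frac12,1\}$, and there are three cases.

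- If at least two arcs have $y=\frac12$, the length is at most $n-n=0$.
- If exactly one does, the cycle lies in one of the two oriented graphs. It then has at most $n/2$ arcs, so its length is at most 0.
- If none does, the cycle lies in both graphs, contrary to Lemma 5(a).

Put $l_r=1$. For $v\ne r$, let $l_v$ be 2 plus the greatest length of a possibly empty path in $V\setminus\{r\}$ ending at $v$. Then $2\le l_v\le n$, and the inequalities in (1) hold between non-root vertices. Those on arcs out of $r$ follow from $l_v\ge2$. Those on arcs into $r$ follow from $y=0$ and $l_u\le n$.

So the leaf has a feasible point of value below OPT. This contradiction proves the claim.

By the claim, each leaf contains at most a fraction $\max(2^{1-b/2},2^{-b})$ of $\mathcal F$. Hence there are at least $2^{b/2-1}\ge\exp(n^{1/4}/\ln n)$ leaves. This holds with probability $1-O(\gamma)-o(1)$ for every fixed $\gamma$, and thus whp. □

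For the upper bound, let $N_t$ be the number of components of $G_t$ that contain a cycle.

**Lemma 6.** *For each deterministic $\lambda\in\mathcal W$, very likely $\int_0^LN_t\,dt\le\ln^3n$.*

*Proof.* Let the edges of $K_n$ arrive at independent uniform times in $[0,1]$. At any time, each cyclic component contains an edge that arrived inside a tree component.

Put $m_k=k(n-k)+\binom k2-k+1$, so that $m_k\ge k(n-\frac{k+3}2)$. The expected number of arrivals inside tree components of size $k$ is at most

$$\binom nk\frac{k^k}2\int_0^1\pi^{k-1}(1-\pi)^{m_k-1}d\pi\ \le\ \frac{n(n-1)\cdots(n-k+1)}{2k\,(n-\frac{k+3}2)^k}=O(1/k).$$

The last step bounds the numerator by $(n-\frac{k-1}2)^k$. So $G(n',\pi)$ has in expectation at most $\mu=O(\ln n)$ cyclic components, uniformly in $n'\le n$ and $\pi$.

Conditioned on one component, the rest of the graph is again such a random graph. By induction, the $j$-th factorial moment of $N_t$ is at most $\mu^j$. For $j=\lceil\ln^{3/2}n\rceil$ we get $\Pr(N_t\ge j)\le\mu^j/j!$, which decays faster than any power of $n$. Finally,

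$$\int_0^LN_t\,dt\le Lj+n\int_0^L\mathbf 1\{N_t\ge j\}\,dt,$$

and Markov's inequality applies to the last term. □

*Proof of the upper bound in Theorem 2(b).* In the relaxation, no arc into $r$ has $y>0$, because $\sum_ex_e=n-1$. So $y$ fractionally assigns the non-root vertices to distinct incident edges. This bipartite matching polytope is integral.

The edge sets of its vertices are the bases of a transversal matroid. Each base consists of a tree containing $r$ and some unicyclic components. Every spanning tree is a base. A base with $j$ cycles arises from $2^j$ assignments.

The rank of $G_t$ in this matroid exceeds its graphic rank by at most $N_t$, and both ranks equal $n-1$ for $t\ge L$. In either matroid, the minimum base weighs $\int_0^\infty(n-1-\operatorname{rank}G_t)\,dt$. By Lemma 6, $T$ has excess at most $\ln^3n$ in the transversal matroid.

Let $\mathcal B$ be the set of its bases of excess at most $g=2\ln^3n+1$. An exchange with an edge of $T$ shows that these bases use only edges of weight at most $L+g$. Very likely, $n^{1+o(1)}$ edges have level at most $L+g$. Condition on the levels and apply Lemma 1 to the bases made of these edges. This shows that very likely $|\mathcal B|\le\exp(n^{1/2+o(1)})$, so this bound holds whp at every net point.

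Charge nodes as in Section 4.4, now to integral assignments whose bases $F$ satisfy $t(F)\le t(T)+1$. Each such $F$ lies in $\mathcal B$. Its cycles are disjoint, and each contains an edge of $F\setminus T$. By (3), $2^{|F\setminus T|}\le|\mathcal B|$. So there are at most $|\mathcal B|^2$ charges for each $z$, and the bound follows. □

### 4.6 The cut-set and flow formulations

*Proof of Theorem 2(c).* Here we use the deterministic multiplier $\lambda^\circ$ and its tree $T^\circ$. Fix a small $\delta>0$. For $h\in\{13,14\}$, an *$h$-ear* consists of an edge $uv$ outside $S$, an edge from $u$ to $S$ and an edge from $v$ to $S$, such that:

- all three cost vectors are within $\ell_\infty$-distance $\delta$ of $h\beta$;
- $u$ and $v$ have no other edges in $G_{15}$.

By the second moment method, $G_{15}$ whp has $\Omega(n)$ isolated edges with costs within $\delta$ of $h\beta$. Expose $G_{12}$ and the costs of the edges disjoint from $S$, as in Lemma 4. Each isolated edge of $G_{15}-S$ with such a cost then extends to an ear independently, with probability bounded below. So whp we can choose $k$ 13-ears and $2k$ 14-ears, where $k=\Omega(n)$ is even and the constant depends on $\delta$.

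Once $S$ is contracted, each ear is a triangle forming a block of $G_{15}$. Thus $T^\circ$ contains exactly two of its edges, and any two may be used instead. This gives a family of $3^{3k}$ spanning trees. Attach to each the same $z$ corresponding to $\sigma$.

Suppose a leaf contains one of these trees, $T'$, and fixes variables in fewer than $k/2$ ears. Modify $T'$ on ears with no fixed variable. On $k/2$ of the 13-ears, set all three variables to 1. On $k$ of the 14-ears, set all three to $1/2$. The resulting $x$ satisfies the fixings and $\sum_ex_e=n-1$.

Every cut has value at least 1. A cut that separates two vertices of $S$ contains an edge of $T'[S]$. Any other cut that meets a modified ear contains two of its edges. Each remaining cut contains an unchanged edge of $T'$. So $x$ is feasible for the cut-set relaxation, and hence for the flow relaxation.

Its outcome is

$$Cx=CT^\circ+\Big(13\cdot\frac k2-14\cdot\frac k2\Big)\beta+O(\delta k),$$

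where the constant in the error term does not depend on $\delta$. For small $\delta$ this is at most $CT^\circ-k\beta/4$ in every coordinate. By (4), $f(Cx)\le\mathrm{opt}+o(n)-\Omega(n)<\mathrm{opt}$, a contradiction.

Therefore every leaf that meets the family fixes variables in at least $k/2$ ears. It contains at most a fraction $(2/3)^{k/2}$ of the family, so there are at least $(3/2)^{k/2}$ leaves. □

## 5 Conclusions

On complete graphs with continuous uniform costs, and for every fixed weight vector, plain B&B ranks the formulations strictly. Those with the integrality property come first, MTZ comes second, and the flow and cut-set models come last. Although the OWA objective destroys integrality of the relaxation, integrality of the underlying tree model still decides which formulations are polynomial.

The results are asymptotic and exclude solver-generated cuts. They are consistent with the good behaviour of MTZ that Fernández et al. (2017) observed for $n\le100$, where $n^{1/4}<3.2$.

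Three questions remain open: the exact growth rate for MTZ between the exponents $1/4$ and $1/2$, the effect of lifted MTZ inequalities, and the behaviour when $p$ grows with $n$.
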